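# HOW MUCH CAN ONE DIRECTION BEAT COVARIANCE AT EVERY PROBE BUDGET?

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed probe budget, the covariance direction of a knowledge edit can have an arbitrarily larger expected maximum response than the best feasible direction. The best direction changes with the budget, however. We ask how much a single direction can gain at all budgets at once. The answer is a factor of $1.0540\ldots$. This bound holds for every activation law with finite second moments, in every dimension and at every target, and it is sharp in the plane. Consequently, covariance placement is always within $5.5\%$ of optimal at a suitable random budget, although from dimension three on it can be far from optimal at every fixed budget. When budgets below $m\ge3$ are discarded, the sharp factor is $\frac12+\frac{m}{2\sqrt{2m-1}}$. We also characterize the atomless response laws that exclude any uniform gain. The main tool is an inequality between the $q$-th moments of two variables whose expected maxima are ordered. We find its best constant for all $q\ge2$ and show that the same formula fails for all $1<q<2$.

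## 1 Introduction

ROME and MEMIT (Meng et al., 2022; 2023) place an update by least squares on unrelated activations. Anonymous (2027) instead scores a direction by its expected largest response among $M$ probes. That paper proves that the two criteria agree at all targets and budgets exactly under sphericity of the symmetrized whitened law. It also constructs laws on which least squares loses an unbounded factor at a prescribed budget.

Its experiments show a trade-off. On GPT-J, the risk ratio of the quadratic refit to a direction fitted at 128 probes is 1.0375 at 2,048 probes and 0.9743 at 32 (Anonymous, 2027, Table 3). An edit is written once and may then meet any number of inputs. We therefore ask whether a gain at one budget must be paid for at another.

It must, apart from a margin of about $5.4\%$.

- **A sharp distribution-free bound.** No feasible direction improves on covariance placement at every budget by a factor above $1.0540\ldots$. We also find the sharp factor for budgets $M\ge m$, for each $m\ge3$.
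- **A random budget for which covariance is nearly optimal.** In dimension $p$, a mixture of $p$ budgets suffices. Mixtures of $p-2$ budgets give no bounded guarantee.
- **An exact condition on one marginal.** If the covariance response is Gaussian, Laplace, Student or uniform, covariance placement exactly minimizes an explicit mixture of expected maxima, whatever the rest of the law. We determine all atomless response laws with this property.
- **Moments from expected maxima.** We find the best constant by which ordered expected maxima order $q$-th moments, for $q\ge2$.

## 2 Problem setup

We use the whitened feasible coordinates of Anonymous (2027). A probe is a random vector $X\in\mathbb R^p$, $p\ge2$, with $\mathbb E XX^\top=I$. Its law may be a population law or the empirical law of a fitting bank. For a target $a\neq0$, a direction $z$ is *feasible* if $a^\top z=1$. Covariance placement is $z_\Sigma=a/\|a\|_2^2$.

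For an integrable $Y\ge0$, let $\mathcal E_M(Y)$ be the expected maximum of $M$ iid copies. Let $Q_Y$ be its quantile function and put $Y^*(x)=Q_Y(1-x)$. Then

$$\mathcal E_M(Y)=\int_0^1Y^*(x)\,M(1-x)^{M-1}\,dx. \tag{1}$$

The risk at budget $M$ is the norm $R_M(z)=\mathcal E_M(|z^\top X|)$. A *budget prior* is a probability vector $w=(w_M)_{M\ge1}$, and its risk is $R_w=\sum_Mw_MR_M$.

The *uniform gain* over budgets $M\ge m$ is

$$G_m(a)=\sup_{a^\top z=1}\ \inf_{M\ge m}\ \frac{R_M(z_\Sigma)}{R_M(z)}\ \ge1 .$$

The fixed-budget ratio $\kappa_M(a)=\sup_{a^\top z=1}R_M(z_\Sigma)/R_M(z)$ of Anonymous (2027) lets the competitor depend on $M$. In $G_m(a)$ the competitor is chosen first.

## 3 How much a single direction can gain

Let $\lambda_2=1.2564\ldots$ be the positive root of $e^\lambda=1+2\lambda$, and put

$$D_1=\frac12+\frac{1+2\lambda_2}{2\sqrt{8\lambda_2}}=1.0540\ldots,\qquad D_m=\frac12+\frac{m}{2\sqrt{2m-1}}\quad(m\ge3).$$

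**Theorem 1 (Sharp uniform gain).** *Let $m=1$ or $m\ge3$. For every probe law and every target, $G_m(a)\le D_m$. The constant is best possible, even among bounded centrally symmetric laws in $\mathbb R^2$.*

The proof reflects the competitor $z$ in the line through $z_\Sigma$. The reflection has the same second moment as $z$, and $z_\Sigma$ is their midpoint. If $z$ beats $z_\Sigma$ by a factor $D$, it therefore beats its own reflection by $2D-1$. Theorem 5 below limits this gap for two responses with equal second moments (Section A.1).

The upper bound extends to vector responses and convex constraints. In particular, it covers the layer-output norm risk of equality-constrained batched edits.

Small budgets are essential for a constant close to one. For example, $D_{128}=4.50\ldots$.

**Corollary 2 (Near-optimality at a random budget).** *For every probe law, target and $D>D_1$, there is a prior $w$ supported on at most $p$ budgets such that*

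$$R_w(z_\Sigma)\le D\min_{a^\top z=1}R_w(z).$$

*For $m\ge3$ and $D>D_m$, the prior can be supported on budgets $M\ge m$.*

The prior depends on the law and the target, and it works against all competitors simultaneously.

### 3.1 Why the budget must be random

**Proposition 3.** *For every $p\ge3$ and $K>0$, there are a bounded centrally symmetric probe law and a target with the following property. For any $p-2$ budgets, some feasible $z$ satisfies $R_M(z_\Sigma)\ge KR_M(z)$ at all of them.*

Thus in dimension three $\inf_M\kappa_M(a)$ can be arbitrarily large, while $G_1(a)<1.055$. The two quantities differ only in the order of the supremum and the infimum.

## 4 When no uniform gain is possible

Normalize $\|a\|_2=1$, so that the covariance response is $|a^\top X|$. Call a function on $(0,1)$ *absolutely monotone* if it is the sum of a power series about zero with nonnegative coefficients.

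**Theorem 4 (Exact condition).** *Let $\nu$ be an atomless law on $[0,\infty)$ with second moment one and quantile function $Q$. The following are equivalent.*

1. *$Q$ is absolutely monotone.*
2. *There is a prior $w$ such that, whenever $|a^\top X|\sim\nu$, the risk $R_w(z_\Sigma)$ is finite and minimal among feasible directions.*
3. *$G_1(a)=1$ whenever $|a^\top X|\sim\nu$.*

*If $Q(t)=\sum_kc_kt^k$, one may take $w_M\propto c_{M-1}/M$.*

The condition involves a single projection. The other coordinates, and their dependence on that projection, are unrestricted. Section C proves the theorem and checks the following examples.

| Law of $a^\top X$ | Prior at which $z_\Sigma$ is exactly optimal |
|---|---|
| Uniform on a symmetric interval | $w_2=1$ |
| Laplace | $w_M=1/(M(M-1))$ for $M\ge2$ |
| Gaussian | supported on even budgets, with $w_2=\pi/4$ |
| Student with finite variance | supported on even budgets |

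## 5 From expected maxima to moments

Let $K_{q,m}$ be the least constant such that, for nonnegative $Y,Z\in L^q$,

$$\mathcal E_M(Y)\le\mathcal E_M(Z)\ \text{ for all }M\ge m\quad\Longrightarrow\quad\|Y\|_q\le K_{q,m}\|Z\|_q .$$

For $1<q<\infty$, let $\lambda_q$ be the positive root of $e^\lambda=1+q\lambda$, and set

$$\Gamma_q=\frac{\lambda_q^{1/q}\,(1-1/q)^{1-1/q}}{1-e^{-\lambda_q}} .$$

**Theorem 5 (Sharp moment comparison).**

1. *For $q\ge2$, $K_{q,1}=\Gamma_q$. In particular, $K_{2,1}=(1+2\lambda_2)/\sqrt{8\lambda_2}=1.1080\ldots$.*
2. *For $1<q<2$, $K_{q,1}>\Gamma_q$.*
3. *For $m\ge3$, $K_{2,m}=m/\sqrt{2m-1}$.*

*All the lower bounds hold already for bounded variables.*

In part 1, equality is approached when $Y$ is the indicator of a rare event. For $q<2$, two spikes at separated scales do better than one. The quadratic case is thus exactly the endpoint of the formula.

For the upper bound, we split $Y^{q-1}$ into layers and assign to each layer a Poisson budget with mean inversely proportional to the layer's probability. We then show that adding a top layer preserves the required inequality (Section B).

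## 6 Related work

The closest work is Anonymous (2027), which introduces the placement problem and studies the fixed-budget ratios. Our competitor must serve all budgets. The risk itself is the MAXVAR functional (Sun & Yao, 2018), and the passage from non-domination to a prior follows Wald (1950).

Hoeffding (1953) showed that expected order statistics determine a law, and Papadatos (2017) characterizes the possible sequences of expected maxima. Downey & Maier (1993) study the order defined by comparing these sequences. Hitczenko et al. (1998) derive tail comparisons from comparisons of maxima under hypercontractivity. The elementary inequalities $(1-1/e)\min(1,x)\le1-e^{-x}\le\min(1,x)$ relate Poissonized maxima to tail averages and give $K_{q,1}\le e/(e-1)=1.58\ldots$. We know of no earlier determination of the best constant.

Gumbel (1954) and Hartley & David (1954) bound one expected maximum by a second moment. Theorem 5 runs in the opposite direction, and the example in its third part is the uncentered form of their extremal law. The number $\Gamma_2^{-2}=0.8145\ldots$ is familiar as the efficiency of the best single-pole filter for a rectangular pulse. That calculation corresponds to the case in which $Y$ is an indicator. The differential equations for quantile functions in Section C are of the kind used by Steinbrecher & Shaw (2008).

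## 7 Conclusion

A direction can improve greatly on covariance placement at a chosen budget, but at some other budget its gain falls below $5.5\%$. Least squares therefore nearly minimizes the expected maximum for some distribution of budgets, on every activation law. That distribution may favor small budgets, and $D_m$ gives the exact cost of excluding them. These results concern one probe law and do not address estimation error between probe banks. The values of $K_{2,2}$ and of $K_{q,1}$ for $q<2$ are not determined here.

## References

Anonymous. When does covariance minimize the expected maximum edit response? Submission to *ICLR*, 2027.

P. J. Downey and R. S. Maier. Orderings arising from expected extremes, with an application. In *Stochastic Inequalities*, IMS Lecture Notes 22, 1993.

E. J. Gumbel. The maxima of the mean largest value and of the range. *Ann. Math. Statist.*, 25:76–84, 1954.

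G. H. Hardy, J. E. Littlewood, and G. Pólya. Some simple inequalities satisfied by convex functions. *Messenger of Mathematics*, 58, 1929.

H. O. Hartley and H. A. David. Universal bounds for mean range and extreme observation. *Ann. Math. Statist.*, 25:85–99, 1954.

P. Hitczenko, S. Kwapień, W. V. Li, G. Schechtman, T. Schlumprecht, and J. Zinn. Hypercontractivity and comparison of moments of iterated maxima and minima of independent random variables. *Electron. J. Probab.*, 3, 1998. arXiv:math/9607209.

W. Hoeffding. On the distribution of the expected values of the order statistics. *Ann. Math. Statist.*, 24:93–100, 1953.

K. Meng, D. Bau, A. Andonian, and Y. Belinkov. Locating and editing factual associations in GPT. In *NeurIPS*, 2022.

K. Meng, A. Sen Sharma, A. Andonian, Y. Belinkov, and D. Bau. Mass-editing memory in a transformer. In *ICLR*, 2023.

N. Papadatos. On sequences of expected maxima and expected ranges. *J. Appl. Probab.*, 54, 2017. arXiv:1610.06835.

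G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

G. Steinbrecher and W. T. Shaw. Quantile mechanics. *European J. Appl. Math.*, 19, 2008.

J. Sun and Q. Yao. On coherency and other properties of MAXVAR. *Vietnam J. Math.*, 46:87–94, 2018.

A. Wald. *Statistical Decision Functions*. Wiley, 1950.

D. V. Widder. *The Laplace Transform*. Princeton University Press, 1941.

**Guide to the appendices.** Section A proves the results of Section 3, using Theorem 5. Section B proves Theorem 5, and Section C proves Theorem 4.

## A Proofs for placement

### A.1 Proof of Theorem 1

By Theorem 5, $D_m=(1+K_{2,m})/2$.

**Upper bound.** Suppose $z$ is feasible and $R_M(z_\Sigma)\ge DR_M(z)$ for all $M\ge m$, with $D\ge1$. Put $z'=2z_\Sigma-z$. Since $z-z_\Sigma\perp z_\Sigma$, we have $\|z'\|_2=\|z\|_2$. The triangle inequality gives

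$$R_M(z')\ge2R_M(z_\Sigma)-R_M(z)\ge(2D-1)R_M(z).$$

Apply the definition of $K_{2,m}$ to $Y=(2D-1)|z^\top X|$ and $Z=|z'^\top X|$. This yields $2D-1\le K_{2,m}$.

More generally, let $U$ minimize $\mathbb E\|U\|_2^2$ over a convex set of vector responses, and let $V$ be another member. Then $\mathbb E\langle U,V-U\rangle\ge0$, so $\mathbb E\|2U-V\|_2^2\le\mathbb E\|V\|_2^2$. The same argument applies to the risks $\mathcal E_M(\|\cdot\|_2)$.

**Sharpness.** Take bounded nonzero $Y,Z\ge0$ with $\mathcal E_M(Y)\le\mathcal E_M(Z)$ for $M\ge m$ and $t=\|Y\|_2/\|Z\|_2>1$. Let $\xi$ be uniform on $(0,1)$ and let $S$ be an independent uniform sign. Put

$$V=SY^*(\xi),\qquad W=tSZ^*(\xi),\qquad U=(V+W)/2 .$$

Since $Y^*+tZ^*$ is nonincreasing, (1) gives

$$\mathcal E_M(|U|)=\tfrac12\mathcal E_M(Y)+\tfrac t2\mathcal E_M(Z)\ge\tfrac{1+t}2\,\mathcal E_M(|V|)\qquad(M\ge m).$$

In particular $U\ne V$. Since $\|V\|_2=\|W\|_2$, the variables $U$ and $V-U$ are orthogonal. Hence

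$$X=\Big(\frac U{\|U\|_2},\ \frac{V-U}{\|V-U\|_2}\Big) \tag{2}$$

is a bounded, centrally symmetric probe. At $a=(1,0)$ the covariance response is $U/\|U\|_2$. The feasible direction $(1,\|V-U\|_2/\|U\|_2)$ has response $V/\|U\|_2$. Thus $G_m(a)\ge(1+t)/2$, and $t$ can approach $K_{2,m}$. □

### A.2 Proof of Corollary 2

For $M\ge m$, consider the compact convex sets

$$\{z:\ a^\top z=1,\ DR_M(z)\le R_M(z_\Sigma)\}.$$

They lie in an affine space of dimension $p-1$, and by Theorem 1 their intersection is empty. By Helly's theorem, at most $p$ of them, with budgets $M_i$, already have empty intersection.

The convex functions $R_{M_i}(z)/R_{M_i}(z_\Sigma)-1/D$ are therefore never all negative at a feasible point. By separation (Rockafellar, 1970, Thm. 21.1), a convex combination of them, with weights $t_i$, is nonnegative at every feasible point. Take $w_{M_i}\propto t_i/R_{M_i}(z_\Sigma)$. □

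### A.3 Proof of Proposition 3

Fix $A\ge2$. For $1\le j\le2p-3$, let $v_j=e_{(j+1)/2}$ if $j$ is odd and $v_j=e_p/\sqrt{p-2}$ if $j$ is even. Let $X$ take each of the values $\pm A^jv_j$ with probability $A^{-2j}/2$, and let it be zero otherwise. Then $\mathbb EXX^\top=I$. Put

$$s_j=A^j\min(1,MA^{-2j})=\sqrt M\,A^{-|j-\log_A\sqrt M|}.$$

The $j$th pair of atoms appears among $M$ probes with probability between $\frac12\min(1,MA^{-2j})$ and $\min(1,MA^{-2j})$. Hence

$$\tfrac12\max_js_j|z^\top v_j|\le R_M(z)\le\sum_js_j|z^\top v_j| .$$

At $a=(1,\dots,1)$, this gives $R_M(z_\Sigma)\ge\max_js_j/(2p^{3/2})$.

Let $j_M$ be an odd index nearest to $\log_A\sqrt M$. Every other odd index $j$ is farther from that point than the nearest index by at least one, so $s_j\le A^{-1}\max_is_i$.

There are $p-1$ odd indices. Given $p-2$ budgets, choose an odd $j$ different from all their $j_M$. Then $v_j$ is feasible and orthogonal to the other $v_i$, so $R_M(v_j)\le s_j$. Its gain is at least $A/(2p^{3/2})$ at each of these budgets. Take $A$ large. □

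## B Proof of the moment comparison

### B.1 Notation

Write $\lambda=\lambda_q$ and

$$\alpha=\frac1{q-1},\qquad r=1+\alpha,\qquad b=e^{-\lambda},\qquad B=r(1-b),\qquad\mu=\alpha\lambda .$$

Thus $r$ is conjugate to $q$, $\lambda+\mu=r\lambda$, and $1-b=q\lambda b$. These relations give

$$\int_0^1e^{-\lambda x}dx=\frac B{r\lambda},\qquad\int_0^1xe^{-\lambda x}dx=\frac B{(r\lambda)^2}, \tag{3}$$

and

$$B=1+\delta\mu>1,\qquad\text{where }\ \delta=\frac{\lambda-1+b}{\lambda^2}=\int_0^1(1-s)e^{-\lambda s}ds. \tag{4}$$

Let $\mathcal Lf(s)=\int_0^\infty f(x)e^{-sx}dx$. We use *Laguerre's rule* (Pólya & Szegő, 1976, Part V, Ch. 1). If a nonzero piecewise continuous $f$ changes sign at most $N$ times, then $\mathcal Lf$ has at most $N$ real zeros, counted with multiplicity, in its open interval of absolute convergence.

### B.2 The lower bound in part 1, and part 2

Let $f,k\in L^q(0,\infty)$ be nonzero, bounded, nonnegative and nonincreasing, with $\mathcal Lf\le\mathcal Lk$ on $(0,\infty)$. For a standard exponential variable $\zeta$ and $\theta>0$, put $Y=f(\zeta/\theta)$ and $Z=k(\zeta/\theta)$. The minimum of $M$ copies of $\zeta$ is exponential with rate $M$, so

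$$\mathcal E_M(Y)=M\theta\,\mathcal Lf(M\theta)\le\mathcal E_M(Z).$$

Also $\mathbb EY^q=\theta\int f^qe^{-\theta x}dx$, and likewise for $Z$. Letting $\theta\to0$ gives

$$K_{q,1}\ge\|f\|_q/\|k\|_q. \tag{5}$$

**One spike.** Take $f=\mathbf 1_{(0,1]}$ and $k(x)=Be^{-\mu x}$, and put

$$\Delta(s)=\mathcal Lk(s)-\mathcal Lf(s)=\frac B{s+\mu}-\frac{1-e^{-s}}s .$$

By (3), $\Delta(\lambda)=\Delta'(\lambda)=0$. The function $k-f$ changes sign at most twice. Hence this zero is exactly double and is the only zero in $(-\mu,\infty)$.

Since $s\Delta(s)\to B-1>0$ as $s\to\infty$, we get $\Delta\ge0$ and $\Delta(0)>0$. Finally, $\|k\|_q=B(r\lambda)^{-1/q}=1/\Gamma_q$. Thus $K_{q,1}\ge\Gamma_q$ for every $q>1$.

**Two spikes.** Let $q<2$ and $c=\mu\Delta(0)/(2B)$. For small $\epsilon>0$, set

$$f_\epsilon(x)=f(x)+\epsilon^{-1/q}f(x/\epsilon),\qquad k_\epsilon(x)=(1-c\epsilon^{1/r})k(x)+\epsilon^{-1/q}k(x/\epsilon).$$

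Then

$$\mathcal Lk_\epsilon(s)-\mathcal Lf_\epsilon(s)=\Delta(s)+\epsilon^{1/r}\Big(\Delta(\epsilon s)-\frac{cB}{s+\mu}\Big).$$

This is nonnegative for all $s>0$ once $\epsilon$ is small. For $s\le2\lambda$, use $\Delta(\epsilon s)\ge\Delta(0)/2$. For $s\ge2\lambda$, use that $(s+\mu)\Delta(s)$ is bounded below by a positive constant.

We have $\|f_\epsilon\|_q^q\ge2$. Subadditivity of $t^{q-1}$ gives $(x+y)^q\le x^q+y^q+qx^{q-1}y$ for $x,y\ge0$. Taking $x$ to be the tall summand of $k_\epsilon$, we obtain

$$\|k_\epsilon\|_q^q\le\Gamma_q^{-q}\big(2-c\epsilon^{1/r}\big)+O(\epsilon^{1/q}).$$

Since $1/r<1/q$, the right side is below $2\Gamma_q^{-q}$ for small $\epsilon$. Part 2 follows from (5). □

### B.3 The upper bound in part 1

Now $q\ge2$, so $0<\alpha\le1$ and $\lambda>1.25$. For a finite sum $h=\sum_jd_j\mathbf 1_{(0,\ell_j]}$ with $d_j,\ell_j>0$, define

$$Th(x)=\sum_jd_je^{-\lambda x/\ell_j}.$$

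**Lemma 6.** *For every such $h$,*

$$J(h):=\int_0^\infty h^\alpha\,Th-(1-b)\int_0^\infty(Th)^r\ \ge\ b\int_0^\infty h^r .$$

**Deduction of part 1.** By monotone approximation from below, we may assume that $Y$ is nonzero and takes finitely many values. Extend $Y^*$ and $Z^*$ by zero beyond $1$. Expanding $e^{s(1-x)}$ in a power series and using (1) gives

$$s\,\mathcal LY^*(s)=\sum_{M\ge1}e^{-s}\frac{s^M}{M!}\,\mathcal E_M(Y).$$

Hence $\mathcal LY^*\le\mathcal LZ^*$. Put $h=(Y^*)^{q-1}$ and $g=Th$, which is a positive combination of exponentials. Hölder's inequality, Lemma 6 and the weighted AM–GM inequality give

$$\|Z\|_q\|g\|_r\ge\int Z^*g\ge\int Y^*g\ge b\|Y\|_q^q+(1-b)\|g\|_r^r\ge(qb)^{1/q}B^{1/r}\|Y\|_q\|g\|_r .$$

Since $qb=(1-b)/\lambda$, the last constant is $1/\Gamma_q$. □

**Proof of Lemma 6.** *Step 1: adding a top layer.* Let $h_s=\min(h,s)$. Both sides of the inequality for $h_s$ are continuous in $s$ and vanish at $s=0$. It suffices to compare their derivatives at levels $0<s<\max h$ that are not values of $h$.

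At such a level, $\partial_sh_s=\mathbf 1_{(0,\ell]}$, where $\ell=|\{h>s\}|$. The operator $T$ is linear and commutes with dilations, so both derivatives scale as $s^\alpha\ell$. We may therefore assume $s=\ell=1$.

Then $h_s$ agrees almost everywhere with $P(x)=\Pr(A>x)$ for a finitely valued random variable $A\ge1$, and $Th_s(x)=\mathbb Ee^{-\lambda x/A}$. We must show that

$$\Psi:=\alpha\int_0^1Th_s\,dx+\int_0^\infty P^\alpha e^{-\lambda x}dx-B\int_0^\infty(Th_s)^\alpha e^{-\lambda x}dx\ \ge\ rb .$$

For $A\equiv1$, the left side is $\alpha(1-b)/\lambda=rb$. Subtract this case and substitute $y=e^{-\lambda x}$. With $u(y)=\mathbb Ey^{1/A}$, we obtain

$$\lambda(\Psi-rb)=\alpha\int_b^1\frac{u-y}y\,dy+\lambda\int_1^\infty P^\alpha e^{-\lambda x}dx-B\int_0^1(u^\alpha-y^\alpha)\,dy. \tag{6}$$

We split the last integral at $y_0=b/B<b$.

*Step 2: the range $y<y_0$.* For nonincreasing $F\ge0$, the bound $\int_0^tF\ge tF(t)$ gives the inequality of Hardy et al. (1929):

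$$\Big(\int_0^\infty F\Big)^\alpha=\int_0^\infty\alpha\Big(\int_0^tF\Big)^{\alpha-1}F(t)\,dt\le\int_0^\infty\alpha t^{\alpha-1}F(t)^\alpha dt .$$

Let $A'\ge1$ have tail function $P^\alpha$. Apply the inequality to the tail function of $y^{1/A}$, which is a strictly increasing function of $A$. This gives $u^\alpha\le\mathbb Ey^{\alpha/A'}$. Since $v^t-v\le1-t$ for $v,t\in(0,1]$,

$$B\int_0^{y_0}(u^\alpha-y^\alpha)\,dy\le b\,\mathbb E\Big[1-\frac1{A'}\Big]\le b\,\mathbb E\big[1-e^{-\lambda(A'-1)}\big]=\lambda\int_1^\infty P^\alpha e^{-\lambda x}dx .$$

The second inequality uses $\lambda\ge1$. Thus the middle term of (6) covers this range.

*Step 3: the range $y>y_0$.* Here we use the tangent bound $u^\alpha-y^\alpha\le\alpha y^{\alpha-1}(u-y)$. Define

$$\omega(y)=\mathbf 1_{\{y>b\}}-By^\alpha,\qquad\varphi(t)=\int_{y_0}^1y^{-t}\omega(y)\,dy .$$

By Step 2 and the tangent bound, (6) is at least $\alpha\,\mathbb E[\varphi(1-1/A)-\varphi(0)]$. It remains to show that $\varphi\ge\varphi(0)$ on $[0,1]$.

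The function $\omega$ is negative on $(y_0,b)$, decreasing on $(b,1)$, and negative near $1$. So it changes sign at most twice. By Laguerre's rule in the variable $\log(1/y)$, the derivative

$$\varphi'(t)=\int_{y_0}^1\log(1/y)\,y^{-t}\omega(y)\,dy$$

has at most two real zeros.

The second identity in (3) says that $\int_b^1\log(1/y)\,dy=B\int_0^1y^\alpha\log(1/y)\,dy$. Therefore

$$\varphi'(0)=B\int_0^{y_0}y^\alpha\log(1/y)\,dy>0 .$$

For large negative $t$, values of $y$ near $1$ dominate, and $\varphi'(t)<0$. One zero of $\varphi'$ is therefore negative, so at most one is positive. It follows that $\varphi\ge\min(\varphi(0),\varphi(1))$ on $[0,1]$.

*Step 4: $\varphi(1)\ge\varphi(0)$.* Direct integration gives

$$\alpha\big(\varphi(1)-\varphi(0)\big)=\mu-B+B^{1-\alpha}e^{-\mu}(1-\eta),\qquad\eta=\frac{\alpha y_0}r=\frac{\mu^2}{(\lambda+\mu)^3}.$$

We therefore need $B-e^\mu(B-\mu)\ge B-B^{1-\alpha}(1-\eta)$. By (4), the left side equals

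$$\sum_{j\ge2}\frac{(1-\delta)j-1}{j!}\,\mu^j ,$$

and every term is positive because $\delta<1/2$.

For the right side, concavity gives $B^\alpha-1\le\alpha\delta\mu=\mu^2\delta/\lambda$. It also gives $B^{1-\alpha}\le1+\alpha(1-\alpha)\lambda\delta\le1+\lambda\delta/4\le5/4$. Hence

$$B-B^{1-\alpha}(1-\eta)=B^{1-\alpha}(B^\alpha-1+\eta)\le\mu^2\Big(\frac\delta\lambda+\frac{\delta^2}4+\frac5{4(\lambda+\mu)^3}\Big).$$

It is enough to check that

$$\frac{1-2\delta}2+\frac{2-3\delta}6\,\mu+\frac{3-4\delta}{24}\,\mu^2\ \ge\ \frac\delta\lambda+\frac{\delta^2}4+\frac5{4(\lambda+\mu)^3}. \tag{7}$$

The quantity $\delta$ decreases in $\lambda$ by (4). So does $\mu=\lambda^2/(e^\lambda-1-\lambda)$, because its reciprocal is a power series with positive coefficients. Evaluating them at the endpoints of three intervals gives the following bounds.

| Range of $\lambda$ | $\delta\le$ | $\mu\ge$ | Left side of (7) $\ge$ | Right side of (7) $\le$ |
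|---|---|---|---|---|
| $[1.25,\,1.6]$ | 0.344 | 1.08 | 0.409 | 0.404 |
| $[1.6,\,2.5]$ | 0.314 | 0.71 | 0.347 | 0.323 |
| $[2.5,\,\infty)$ | 0.254 | 0 | 0.246 | 0.198 |

This proves (7) and the lemma. □

### B.4 Proof of part 3

Put $c=2-1/m$.

**Lower bound.** Take $Y=1$ and $Z^*(x)=c(1-x)^{m-1}$. Then $\mathcal E_M(Z)=cM/(M+m-1)\ge1$ for $M\ge m$, and $\|Z\|_2=\sqrt{2m-1}/m$.

**Upper bound.** As before, assume that $f=Y^*=\sum_jd_j\mathbf 1_{(0,\ell_j]}$ is a finite positive sum. Let $n(\ell)$ be the least integer $n\ge m$ with $(1-\ell)^n\le1/5$. On $(0,1)$, put

$$g(x)=\sum_jd_j(1-x)^{n(\ell_j)-1}.$$

By (1), $\langle f,g\rangle\le\langle Z^*,g\rangle\le\|Z\|_2\|g\|_2$. We claim that

$$2\langle f,g\rangle\ge c\|g\|_2^2+\|f\|_2^2/m .$$

By AM–GM, the claim gives $\|Z\|_2\ge\sqrt{c/m}\,\|Y\|_2$, which is the assertion.

Expand the claim bilinearly in the $d_j$. It suffices to show, for $\ell\le\ell'$ and $n=n(\ell)\ge k=n(\ell')$, that

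$$I:=\frac{1-(1-\ell)^k}k+\frac{1-(1-\ell')^n}n-\frac c{n+k-1}-\frac\ell m\ \ge0 .$$

If $n=m$, then $k=m$ and $mI\ge(1-\ell)\big(1-2(1-\ell)^{m-1}\big)$. This is nonnegative because $(1-\ell)^{m-1}\le5^{-2/3}$.

Suppose $n>m$, so that $n\ge4$. Put $L=\log5$ and $\rho=k/n$. Minimality of $n$ and the inequality $1-e^{-x}\le x/(1+x/2)$ give

$$\frac{n\ell}m\le\frac{nL}{3(n-1+L/2)}<0.565 .$$

Also $c/(n+k-1)\le2/(n+k)$, because $n+k\ge2m$. Hence

$$nI\ge\frac{1-5^{-\rho}}\rho+1-5^{-1/\rho}-\frac2{1+\rho}-0.565 .$$

Put $t=1-\rho\in[0,1)$. Expanding the integrand in powers of $t$ gives

$$\frac{1-5^{-\rho}}\rho=\int_0^Le^{-x}e^{tx}dx\ge0.8+0.478\,t+0.219\,t^2+0.08\,t^3 .$$

Moreover, $5^{-1/\rho}\le\rho/5$ and $2/(1+\rho)\le1+t/2+t^2/2$. Therefore

$$nI\ge0.035+0.178\,t-0.281\,t^2+0.08\,t^3 .$$

This cubic is concave on $[0,1]$ and positive at both endpoints. □

## C Proof of the exact condition

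We use *Bernstein's theorem* (Widder, 1941, Ch. IV). A continuous function on $[0,1)$ whose divided differences of every order $k\ge0$ are nonnegative is absolutely monotone.

**Proof of Theorem 4.** *(1) implies (2).* Put $c=\int_0^1Q=\sum_Mc_{M-1}/M$ and $w_M=c_{M-1}/(cM)$. Let $U=a^\top X$, and let $V=z^\top X$ for a feasible $z$. By (1) and the rearrangement inequality,

$$cR_w(z)=\int_0^1Q_{|V|}\,Q\ \ge\ \mathbb E|UV|\ \ge\ a^\top z=1 .$$

For $z=z_\Sigma=a$, the left side is $\int Q^2=1$.

*(2) implies (3).* Suppose $R_M(z_\Sigma)\ge DR_M(z)$ for all $M$. Averaging over $w$ gives $D\le1$.

*(3) implies (1).* Suppose that $Q$ is not absolutely monotone. Write $Q(t)=\sigma([0,t])$ for a positive measure $\sigma$ on $[0,1)$. Since $\nu$ has no atoms, $\sigma$ charges every open subinterval.

The function $H(t)=\int_0^tQ$ is not absolutely monotone either. By Bernstein's theorem, it has a negative divided difference of some order $k\ge1$. By continuity, this divided difference stays negative when its nodes range over suitable disjoint closed intervals $I_0,\dots,I_k\subset(0,1)$ of positive length.

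Integrate the divided difference

$$\phi[t_0,\dots,t_k]=\sum_j\frac{\phi(t_j)}{\prod_{i\ne j}(t_j-t_i)}$$

against $\sigma|_{I_0}\otimes\dots\otimes\sigma|_{I_k}$. The result has the form $\int\phi\,d\tau$, where $\tau$ is a finite signed measure with bounded density with respect to $\sigma$. It satisfies

$$\int d\tau=0,\qquad\int t^Md\tau\ge0\quad(M\ge1),\qquad\int H\,d\tau<0 .$$

For small $\epsilon>0$, the measure $\tilde\sigma=\sigma+\epsilon\tau$ is positive. Hence $\tilde Q(t)=\tilde\sigma([0,t])$ is a nonnegative quantile function, and $\tilde Q-Q$ is bounded. For $\xi$ uniform on $(0,1)$, Fubini's theorem gives

$$\mathcal E_M(\tilde Q(\xi))=\int(1-t^M)\,d\tilde\sigma\le\mathcal E_M(Q(\xi)),\qquad D:=\int_0^1Q\tilde Q=1-\epsilon\int H\,d\tau>1 .$$

Let $S$ be an independent uniform sign, and put $U=SQ(\xi)$ and $V=S\tilde Q(\xi)/D$. Then $\mathbb EU(V-U)=0$, and $\mathcal E_M(|U|)\ge D\,\mathcal E_M(|V|)$ for all $M$. The probe (2) with $a=(1,0)$ has $|a^\top X|\sim\nu$ and $G_1(a)\ge D>1$. □

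**The examples.** Up to scale, $Q(t)=t$ in the uniform case and $Q(t)=-\log(1-t)$ in the Laplace case.

In the Gaussian case, $Q(0)=0$ and $Q'=\sqrt{\pi/2}\,e^{Q^2/2}$. For an unscaled Student law with $n>2$ degrees of freedom, put $v=\log(1+Q^2/n)$. Then, for a constant $C>0$,

$$Q'=Ce^{(n+1)v/2},\qquad v'=\frac{2C}n\,Q\,e^{(n-1)v/2}.$$

In both cases, repeated differentiation shows that every derivative of $Q$ is nonnegative, so Bernstein's theorem applies. Both quantile functions extend to odd analytic functions near zero, so only even budgets receive weight. For the Gaussian, $c_1=\sqrt{\pi/2}$ and $c=\sqrt{2/\pi}$, which gives $w_2=\pi/4$.
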